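# Variational Bayes' method for functions with mutually singular priors: the continuum limit and its dependence on the mesh

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean-field variational Bayes' method has been formulated on function space for hierarchical priors that are equivalent to a product measure. This condition usually fails when the amplitude, smoothness or anisotropy of the prior is unknown, and the prior must then be truncated. We determine what the method computes when the truncation is removed and the data are fixed, allowing nonlinear forward maps and non-Gaussian priors. The hyperparameter factor collapses to a point. This point solves an empirical Bayes problem with one extra term, the log-determinant of the Fisher information of the *discretized prior*. The method is therefore not discretization invariant, although the posterior is. We characterize when two discretizations agree, give a correction that restores invariance for Gaussian priors, and prove that coordinate ascent stalls under refinement. When the hyperparameter is a variance field, the extra term grows like a power of the number of cells. We find its exact constant and show that it drives the field to the flattest part of the link function, whatever the data.

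## 1. Introduction

In Bayesian inverse problems for partial differential equations, the unknown $u$ is a function. Its prior depends on hyperparameters $\theta$, such as an amplitude, a smoothness index or a field of local variances, which are also learned from the data. Since all computations use a mesh, one asks that a method be *discretization invariant*: its output should have a limit under refinement that does not depend on how the mesh is refined. Lassas and Siltanen [11] showed that this cannot be taken for granted. The usual safeguard is to define the method on function space before discretizing it [16].

Variational Bayes replaces the posterior by the closest member of a tractable class in Kullback–Leibler (KL) divergence. On function space, Gaussian classes were treated by Pinski, Simpson, Stuart and Weber [14], and product classes by Jia, Zhao, Xu, Meng and Leung [10]. The theory in [10] needs a product reference measure equivalent to the joint prior. No such measure exists when the priors for different $\theta$ are mutually singular, which is the typical case. Two ways around this have been proposed.

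1. *Truncation.* The hyperparameter acts on only $K$ modes [10]. Every mesh imposes a truncation of this kind. A satisfactory treatment of the "intrinsic dimension" $K$ is left open in [10].
2. *Non-centring.* The factorization is imposed on a whitened unknown, as in Sui and Jia [17]. This changes the approximating class.

The first is the classical algorithm. We ask what it computes as $K\to\infty$, and whether the answer depends on the discretization.

Singularity is known to slow down Gibbs samplers [15, 1], and its consequences for MAP estimation are studied in [5]. The agreement of variational and empirical Bayes for a conjugate scale parameter goes back to MacKay [13], and Zhang and Gao [22] give a related result for sieve priors. Turner and Sahani [18] observed that variational estimates are biased towards parameters at which the bound is tight. A collapse of factorized deep Gaussian processes is argued in [19]. Wide mean-field neural networks ignore the data by a different mechanism [4].

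The closest rigorous results are the large-sample theorems of [21, 8, 23], where the variational covariance is given by the complete-data information. In that regime the likelihood fixes the location of the approximation, and the minimal divergence stays bounded [23]. In ours the data are fixed, the divergence is unbounded, and the information determines the location as well. Our contributions are the following.

- We prove a limit theorem for the mean-field problem with mutually singular priors (Theorem 2.2). In the simplest case the limit selects
$$\theta_*\in\operatorname*{argmax}_\theta\ \frac{\text{posterior density of }\theta}{\sqrt{\det I(\theta)}},$$
where $I$ is the limiting Fisher information per mode of the discretized prior. This has the form of the Wallace–Freeman estimator [20], with the information of the mesh in place of that of the data.
- We show that two discretizations agree for all likelihoods exactly when these determinants are proportional (Corollary 2.4). For Gaussian priors an explicit correction removes the dependence (Corollary 3.2). Without it, refining the time step of a space–time prior can make the limit independent of the data (Theorem 4.1).
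- We prove a general lower bound on the number of coordinate ascent sweeps (Theorem 2.5). For the Gaussian noise model of [10] it is of order $K$.
- We obtain the exact leading asymptotics for an unknown variance field (Theorem 4.3). A log-normal variance leads to the marginal MAP estimate. If any positive floor is added to that variance, the estimate collapses onto the floor.

Section 2 develops the general theory, Section 3 applies it to three classes of priors, and Section 4 treats concrete models. Section 5 concludes. All proofs are in the Appendix.

## 2. General theory for mutually singular priors

We write $\nu(f)=\int f\,d\nu$, $D(\cdot\|\cdot)$ for the KL divergence and $\rightharpoonup$ for weak convergence. The index $K$ runs through an unbounded set of integers, and conditions are imposed only for large $K$. The constants $c,C>0$ do not depend on $K$.

### 2.1. Setting

Let $\mathcal H=\prod_{j=1}^M\mathcal H_j$ be a product of Polish spaces, and let $\mathcal A$ be the set of all product probability measures on $\mathcal H$. A point $x\in\mathcal H$ consists of the function $u$ and, if $M>1$, further variables such as noise precisions.

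Let $\Theta\subset\mathbb R^p$ be closed and convex with nonempty interior. The hyperprior density $\rho$ is continuous on $\mathbb R^p$, vanishes outside $\Theta$ and tends to zero at infinity. Put $\Theta_+=\{\rho>0\}$.

At level $K$ we are given priors $P^K_\theta\in\mathcal A$, measurable in $\theta$, and a measurable potential $\Phi_K:\mathcal H\to[0,\infty)$. The posterior is
$$\mu_K(dx,d\theta)=\bar Z_K^{-1}e^{-\Phi_K(x)}P^K_\theta(dx)\rho(\theta)\,d\theta .$$
Put $Z_K(\theta)=P^K_\theta(e^{-\Phi_K})$ and $\mu^K_\theta=e^{-\Phi_K}P^K_\theta/Z_K(\theta)$. Let $A_K(\theta,\theta')=\int(dP^K_\theta\,dP^K_{\theta'})^{1/2}$ be the Hellinger affinity.

We also fix positive definite matrices $I_K(\theta)$, usually the Fisher information of $\theta\mapsto P^K_\theta$, and abbreviate
$$\theta^h=\theta+I_K(\theta)^{-1/2}h,\qquad h\in\mathbb R^p .$$

**Assumptions 2.1.**

**(A1)** If $\theta_K\to\theta$ in $\Theta$ and $x_K\to x$, then $P^K_{\theta_K}\rightharpoonup P_\theta$ and $\Phi_K(x_K)\to\Phi(x)<\infty$.

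**(A2)** We have $\sup_\theta\|I_K(\theta)^{-1}\|\to0$. For some $\epsilon>0$, $A_K(\theta,\theta^h)\le Ce^{-|h|^\epsilon}$ whenever $\theta,\theta^h\in\Theta$.

**(A3)** For each $\theta\in\Theta_+$ there is a bounded, continuous, uniformly positive definite matrix function $\Gamma_\theta$ on $\mathcal H$ with the following property. If $\theta_K\to\theta$, there are measurable $S_K:\mathcal H\to\mathbb R^p$ such that, for every $h$, the measures $P^K_{\theta_K^h}$ and $P^K_{\theta_K}$ are equivalent, and $\Lambda_K(h)=\log(dP^K_{\theta_K^h}/dP^K_{\theta_K})$ satisfies, under $P^K_{\theta_K}$,
$$\mathbb E\big|\Lambda_K(h)-h\cdot S_K+\tfrac12h^T\Gamma_\theta h\big|\to0,\qquad \limsup_K\mathbb E\big[|S_K|^2+e^{2\Lambda_K(h)}\big]<\infty .$$

Condition (A1) says that the discretization is consistent. It implies that $\Phi$ and $\theta\mapsto P_\theta$ are continuous, and it allows any continuous nonlinear forward map with Gaussian noise. Define $\mu,\bar Z,Z(\theta),\mu_\theta$ from $P_\theta$ and $\Phi$. By dominated convergence, $\bar Z_K\to\bar Z$ and $\mu_K\rightharpoonup\mu$. Thus *the exact posterior is discretization invariant*.

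Conditions (A2) and (A3) are versions of the regularity conditions of Ibragimov–Has'minskii [9] and Le Cam [12]. Here they are imposed on the prior, and they do not involve the data.

If the $P_\theta$ are mutually singular, then $D(\nu\otimes q\|\mu)=\infty$ for all $\nu$ and $q$. Indeed, finiteness would force $q$ to have a density and $\nu\ll P_\theta$ for $q$-almost every $\theta$. So the limit problem cannot be obtained by setting $K=\infty$.

### 2.2. The limit problem

To treat the usual method and its correction together, we minimize
$$J_K(\nu,q)=D(\nu\otimes q\|\mu_K)-q(\log a_K) \tag{2.1}$$
over $\nu\in\mathcal A$ and all probability measures $q$ on $\Theta$. The usual method has $a_K\equiv1$. In general, $\log a_K$ is bounded and measurable for each $K$, and
$$\frac{a_K(\theta^h)}{a_K(\theta)}\le C(1+|h|)^C,\qquad \frac{a_K(\theta_K^h)}{a_K(\theta_K)}\to1\quad\text{if }\theta_K\to\theta\in\Theta_+ . \tag{2.2}$$
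We call $(\nu_K,q_K)$ *minimizing* if $J_K(\nu_K,q_K)-\inf J_K\to0$. The limit is governed by
$$b_K(\theta)=a_K(\theta)\,\det I_K(\theta)^{-1/2}.$$
Assumptions 2.1 and (2.2) are in force for the rest of this section.

**Theorem 2.2.** *Suppose that, for some numbers $\bar b_K>0$, the functions $b_K/\bar b_K$ are uniformly bounded on $\Theta$ and converge locally uniformly on $\Theta_+$ to a continuous $b>0$. On $\mathcal A\times\Theta_+$ define*
$$F(\nu,\theta)=D(\nu\|P_\theta)+\nu(\Phi)+\tfrac12\log\det\nu(\Gamma_\theta)-\log\big(\rho(\theta)b(\theta)\big).$$

*(i) $F$ attains its minimum, and*
$$\inf J_K=-\log\bar b_K-\tfrac p2\log2\pi+\log\bar Z+\min F+o(1).$$

*(ii) Every subsequence of a minimizing sequence has a further subsequence along which $\nu_K\rightharpoonup\nu_*$ and $q_K\rightharpoonup\delta_{\theta_*}$, where $(\nu_*,\theta_*)$ minimizes $F$. For some $\theta_K\to\theta_*$ and $h_*\in\mathbb R^p$, the law of $I_K(\theta_K)^{1/2}(\theta-\theta_K)$ under $q_K$ converges in total variation to $\mathcal N(h_*,\nu_*(\Gamma_{\theta_*})^{-1})$.*

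*(iii) If $M=1$ and $\Gamma\equiv\mathrm{Id}$, then $\theta_*$ maximizes $\rho bZ$ and $\nu_*=\mu_{\theta_*}$. The subsequence can be chosen so that $D(\nu_K\|\mu^K_{\theta'_K})\to0$ for some $\theta'_K\to\theta_*$.*

For example, let $a_K\equiv1$, let $\Theta$ be compact, and let $I_K/K$ converge uniformly to a continuous positive definite $I$. Then $b=(\det I)^{-1/2}$, and the minimal divergence is $\frac p2\log K+O(1)$.

If the growth rate of the information depends on $\theta$, the next result applies. Its conclusion involves the data only through a constant and the $o(1)$ term.

**Theorem 2.3.** *For each $\theta_0\in\Theta_+$ there is $C$ such that every minimizing sequence and every Borel set $B\subset\Theta$ satisfy*
$$q_K(B)\le C\sup_{\theta\in B}\frac{b_K(\theta)}{b_K(\theta_0)}+o(1).$$

The function $b$ records exactly how much of the discretization survives in the limit.

**Corollary 2.4.** *Let $M=1$ and let $\Theta$ be compact. Suppose that some measurable $\hat\theta:\mathcal H\to\Theta$ equals $\theta$, $P_\theta$-almost surely, for every $\theta$. Consider two discretizations of $(P_\theta)$ that satisfy the hypotheses of Theorem 2.2 with $\Gamma\equiv\mathrm{Id}$ and with limits $b$ and $b'$.*

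*If $b/b'$ is constant, the two limit problems have the same minimizers for every $\Phi$. Otherwise there is a bounded continuous $\Phi$ for which they have no common minimizer.*

### 2.3. Coordinate ascent

We consider any iteration in which $q_n$ minimizes $J_K(\nu_n,\cdot)$ and $\nu_{n+1}\in\mathcal A$ satisfies $J_K(\nu_{n+1},q_n)\le J_K(\nu_n,q_n)$. This covers every order of updating the factors of $\nu$, and also inexact updates of them. For upper bounds on the convergence time of coordinate ascent, see [3]. The following is a lower bound.

**Theorem 2.5.** *Write $|v|_\wedge=\min(1,|v|)$, and suppose that $A_K(\theta,\theta')\le\exp(-r_K|\theta-\theta'|_\wedge^2)$. Start the iteration at $\theta_0\in\Theta_+$, in the sense that $d\nu_0/dP^K_{\theta_0}$ and $\nu_0(\Phi_K)$ are bounded uniformly in $K$. Then, for large $K$ and all $n\ge0$,*
$$\int|\theta-\theta_0|_\wedge\,q_n(d\theta)\le C\Delta_K\sqrt{\frac{n+1}{r_K}},\qquad \Delta_K=1+\log\frac{\sup_\Theta b_K}{b_K(\theta_0)} .$$

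Under the hypotheses of Theorem 2.2, $\Delta_K$ is bounded. After $o(r_K)$ sweeps the algorithm therefore still returns its initial guess for $\theta$.

## 3. Applications to some general classes of priors

In this section only the first factor $u$ of $x$ has a prior depending on $\theta$ or $K$.

### 3.1. Gaussian priors

Let $u$ be an injective linear image of $z\sim\mathcal N(0,Q_K(\theta)^{-1})$ in $\mathbb R^K$. Let $\Theta$ be compact, and let $Q=Q_K$ be $C^2$ near $\Theta$. The matrices for different $\theta$ need not commute. For $v,w\in\mathbb R^p$ put
$$B_v=Q^{-1/2}(\partial_vQ)Q^{-1/2},\qquad B_{vw}=Q^{-1/2}(\partial_v\partial_wQ)Q^{-1/2}.$$
The Fisher information is given by $|v|_\theta^2:=v^TI_K(\theta)v=\frac12\|B_v\|_F^2$. Consider the following conditions.

**(G1)** $\|B_v\|_{\rm op}\le L|v|$ and $\|B_{vw}\|_F\le L|w|\,|v|_\theta$, where $1\le L=K^{o(1)}$.

**(G2)** $A_K(\theta,\theta')\le\exp(-r_K|\theta-\theta'|^2)$, where $r_K\ge K^\epsilon$ for some $\epsilon\in(0,1]$.

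**Proposition 3.1.** *Conditions (G1) and (G2) imply (A2) and (A3), with $\Gamma\equiv\mathrm{Id}$. They also imply (2.2) for $a_K=(\det I_K)^{1/2}$.*

This weight gives $b_K\equiv1$, so Theorem 2.2 yields an invariant method.

**Corollary 3.2.** *Assume (A1), (G1) and (G2), and minimize*
$$D(\nu\otimes q\|\mu_K)-\tfrac12\int\log\det I_K\,dq .$$
*Minimizing sequences are weakly precompact. Every limit is a pair $(\nu_*,\delta_{\theta_*})$ for which $(\nu_*,\theta_*)$ minimizes*
$$D(\nu\|P_\theta)+\nu(\Phi)-\log\rho(\theta).$$
*This problem does not depend on the discretization. For $M=1$, $\theta_*$ is a mode of the exact marginal posterior and $\nu_*=\mu_{\theta_*}$.*

No convergence of $I_K$ is needed here. The correction involves neither the data nor the forward map.

### 3.2. Besov and diffusion priors

**Proposition 3.3.** *Let the potentials satisfy (A1). Then Assumptions 2.1 hold in the following two cases.*

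*(a) Let $(e_j)$ be orthonormal, let $\omega\ge1$, and let $\xi_j$ be independent with density proportional to $e^{-|\xi|^\omega/\omega}$. Put*
$$u=u_0+\sum_{j\le K}\sigma_je^{-t_j\cdot\theta/\omega}\xi_je_j,\qquad I_K=\omega^{-1}\sum_{j\le K}t_jt_j^T .$$
*If $\sum\sigma_j^2<\infty$, the tail $\sum_{j>K}\sigma_j\xi_je_j$ may be added. Assume that $\sum_j\sigma_j^2e^{-2t_j\cdot\theta/\omega}$ converges locally uniformly on $\Theta$, and that $\|I_K^{-1/2}\|(1+\max_{j\le K}|t_j|)\to0$. Here $\Gamma\equiv\mathrm{Id}$.*

*(b) Let $\Theta$ be a compact interval and $\ell\in C_b^2(\mathbb R\times\Theta)$, with $\partial_\theta\ell\ge c>0$. Let $u\in C[0,1]$ be the linear interpolation of the Euler scheme*
$$u_{j/K}=u_{(j-1)/K}+K^{-1/2}e^{-\ell(u_{(j-1)/K},\theta)/2}\xi_j,\qquad u_0=0,$$
*with independent standard normal $\xi_j$. Here $I_K=K$ and $\Gamma_\theta(u)=\frac12\int_0^1\partial_\theta\ell(u_t,\theta)^2dt$.*

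**Remark 3.4.** Case (a) includes an unknown amplitude ($t_j=1$), and an unknown amplitude and smoothness ($t_j=(1,\log j)$). The information does not depend on $\theta$, so no correction is needed.

The prior of [10] is the case $\omega=2$, $t_j=1$, $\theta=\log\lambda$. Its Gaussian noise model has $x=(u,\tau)$ and $\Phi=\frac\tau2\|Hu-d\|^2$, once the factor $\tau^{N_d/2}$ is absorbed into the Gamma prior of $\tau$. Its Laplace model with fixed scale is handled in the same way. The intrinsic dimension can thus be sent to infinity in both models, and the limit is the problem displayed in Corollary 3.2.

On the other hand, $A_K=\cosh((\theta-\theta')/2)^{-K/2}$ here, and the first sweep of Algorithm 1 of [10] produces a measure $\nu_0$ as in Theorem 2.5. That algorithm therefore needs at least $cK$ sweeps to move $\log\lambda$ by a fixed amount.

**Remark 3.5.** In case (b), with $M=1$, even the law of $u$ given $\theta_*$ is distorted. Since the logarithm lies below its tangent, $\nu_*$ also minimizes $D(\nu\|\mu_{\theta_*})+\nu(\Gamma_{\theta_*})/(2\nu_*(\Gamma_{\theta_*}))$. Hence
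$$\frac{d\nu_*}{d\mu_{\theta_*}}(u)\propto\exp\Big(-\frac{\Gamma_{\theta_*}(u)}{2\nu_*(\Gamma_{\theta_*})}\Big).$$
No weight $a_K$ covered by Theorem 2.2 removes this factor.

## 4. Concrete examples

In this section $M=1$ and $a_K\equiv1$. The potential $\Phi_K=\Phi\ge0$ is an arbitrary continuous function.

### 4.1. Anisotropic priors

On $L^2((0,\pi)^2)$ consider the Gaussian prior with precision $-\partial_2^2+(-\partial_1^2)^\theta$ and Dirichlet conditions. With the second coordinate read as time, it models a fractional heat equation of unknown order. In the sine basis its precision is
$$Q_{kl}(\theta)=l^2+k^{2\theta},\qquad k,l\ge1 .$$
Let $\Theta=[\theta_-,\theta_+]\subset(1,\infty)$, with $\rho>0$ in the interior. Fix $\gamma>0$ and keep the modes $k\le N$, $l\le N^\gamma$. This corresponds to a time step $\Delta t\asymp(\Delta x)^\gamma$.

**Theorem 4.1.** *The exact posteriors converge to the same limit for every $\gamma$. Minimizing sequences behave as follows.*

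*(i) If $\gamma\le\theta_-$, every limit point is $(\mu_{\theta_*},\delta_{\theta_*})$, where $\theta_*$ maximizes $\rho Z$.*

*(ii) If $\gamma>\theta_-$, then $(\nu_K,q_K)\rightharpoonup(\mu_{\theta_-},\delta_{\theta_-})$ for every $\Phi$ and every such $\rho$.*

For instance, take $\Theta=[\frac32,\frac52]$. With $\Delta t\asymp\Delta x$ the method returns the empirical Bayes estimate. With the finer step $\Delta t\asymp(\Delta x)^2$ it returns $\frac32$ for all data, although $\rho(\frac32)=0$. Corollary 3.2 gives conclusion (i) for every $\gamma$.

The dependence is also present on meshes of fixed shape.

**Proposition 4.2.** *Let $Q_{kl}(\theta)=(k^2+\theta l^2)^2$, with $\Theta\subset(0,\infty)$ a compact interval, and keep the modes $k\le N$, $l\le\varsigma N$. There are two aspect ratios $\varsigma$ and a bounded continuous $\Phi$ for which the minimizing sequences have no common limit point.*

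### 4.2. An unknown variance field

We now let the hyperparameter be a function. Divide the torus $\mathbb T^d=(\mathbb R/\mathbb Z)^d$ into $K=N^d$ equal cubic cells $D_i$, with $N$ odd. Fix
$$s>\max\{d,\ d(d+2)/4\},\qquad \beta=\frac d{2s},\qquad \lambda_k=(1+|k|^2)^{-s}.$$
The hyperprior $\Pi_K$ is the law of the real, centred, stationary Gaussian field with Fourier variances $\lambda_k$ for $|k|_\infty<N/2$, and zero otherwise. This is a truncated Whittle–Matérn field. Put $\|m\|_s^2=\sum_k|\hat m_k|^2/\lambda_k$, and write $\theta_i$ for the value of $\theta$ at the centre of $D_i$.

Let $T$ be an injective Hilbert–Schmidt operator from $L^2(\mathbb T^d)$ to a separable Hilbert space, for example $(\mathrm{Id}-\Delta)^{-\alpha}$ with $\alpha>d/4$. For $f$ bounded below, let $P_f$ be the law of $T(e^{-f/2}\dot W)$, where $\dot W$ is white noise. For a step function $f=(f_i)$, its discretization $P^K_f$ is the law of
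$$u=\sum_iz_i\,T(\sqrt K\,1_{D_i}),\qquad z_i\sim\mathcal N(0,e^{-f_i})\ \text{independent}.$$
Put $Z(f)=P_f(e^{-\Phi})$ and $Z_K(f)=P_f^K(e^{-\Phi})$.

The model is $\theta\sim\Pi_K$ and $f_i=\ell(\theta_i)$. The link $\ell$ has a positive, bounded and uniformly continuous derivative, and $\ell_*=\inf\ell'$. Let $\mu_K$ be the posterior of $(u,\theta)$. As shown in the Appendix, it converges weakly to a measure whose $\theta$-marginal is equivalent to the untruncated hyperprior.

**Theorem 4.3.** *Let $C_{d,s}=\frac12\int_{\mathbb R^d}\log(1+|y|^{-2s})\,dy$.*

*(i) We have*
$$\inf_{\nu,q}D(\nu\otimes q\|\mu_K)=\big(C_{d,s}(\ell_*^2/2)^\beta+o(1)\big)K^\beta .$$

*(ii) For every $\Phi$, any $(\nu_K,q_K)$ within $o(K^\beta)$ of this infimum satisfies*
$$\int\frac1K\sum_i\ell'(\theta_i)\,q_K(d\theta)\longrightarrow\ell_* .$$

*(iii) Let $\ell(t)=t$, and let $(\nu_K,q_K)$ be within $o(1)$ of the infimum. Then the means of $q_K$ are precompact in $C(\mathbb T^d)$. Every limit $m$ minimizes $\frac12\|m\|_s^2-\log Z(m)$, and along the same subsequence $\nu_K\rightharpoonup e^{-\Phi}P_m/Z(m)$.*

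**Remark 4.4.** Take the local variance $\sigma^2+e^{-\theta}$, so that $\ell'(t)=e^{-t}/(\sigma^2+e^{-t})$. If $\sigma=0$, part (iii) gives the marginal MAP estimate of the field. If $\sigma>0$, however small, part (ii) says that for each $\epsilon>0$ the expected fraction of cells with variance above $(1+\epsilon)\sigma^2$ tends to zero. Similarly, a link that confines the variance to a compact subinterval of $(0,\infty)$ drives it to the endpoints.

## 5. Conclusion

We have identified the continuum limit of the mean-field method in the case where no product reference measure exists. A product measure can occupy only a region of hyperparameters that the discretized function cannot tell apart. The volume of that region enters the objective, and it depends on the mesh. For finitely many hyperparameters of a Gaussian prior, a determinant removes this dependence. For variance fields, the logarithmic link avoids it.

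The correction does not recover the posterior uncertainty in $\theta$, and it does not speed up coordinate ascent. Our limit theorems concern near-global minimizers with fixed data. Joint limits of mesh size and noise level, and corrections for general hyperparameter fields, remain open.

## 6. Appendix

We use the following standard facts about $D$ on Polish spaces [6]: the chain rule, Pinsker's inequality, the data processing inequality, joint weak lower semicontinuity, and the Gibbs principle $D(q\|\Pi)+q(V)\ge-\log\Pi(e^{-V})$. Measures with bounded divergence from a tight family are tight. For the Gaussian results used in the proof of Theorem 4.3, see [7].

### Three lemmas

For $\nu\in\mathcal A$ put $k_\nu(\theta)=D(\nu\|P^K_\theta)$ and
$$G_K(\nu)=e^{-\nu(\Phi_K)}\int e^{-k_\nu}a_K\rho\,d\theta,\qquad G_K^*=\sup_{\mathcal A}G_K .$$
If $G_K(\nu)=0$, then $J_K(\nu,\cdot)=\infty$. Otherwise let $q_\nu$ have density proportional to $e^{-k_\nu}a_K\rho$. The chain rule gives
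$$J_K(\nu,q)=\log\bar Z_K-\log G_K(\nu)+D(q\|q_\nu). \tag{6.1}$$
A minimizing sequence therefore satisfies
$$G_K(\nu_K)/G_K^*\to1,\qquad\|q_K-q_{\nu_K}\|_{TV}\to0. \tag{6.2}$$

Given a base point $\vartheta\in\Theta$, the substitution $\theta=\vartheta^h$ gives
$$G_K(\nu)=b_K(\vartheta)\int g_K(h)\,dh,\qquad g_K(h)=e^{-\nu(\Phi_K)-k_\nu(\vartheta^h)}\rho(\vartheta^h)\frac{a_K(\vartheta^h)}{a_K(\vartheta)}, \tag{6.3}$$
with $g_K(h)=0$ if $\vartheta^h\notin\Theta$. By (A2) and (2.2), there is an integrable $\psi$, independent of $K$ and $\vartheta$, such that
$$A_K(\vartheta,\vartheta^h)^{1/2}\,a_K(\vartheta^h)/a_K(\vartheta)\le\psi(h). \tag{6.4}$$

**Lemma 6.1.** *Let $B\subset\Theta$ be Borel, with $k_B=\inf_Bk_\nu<\infty$. Call $\vartheta\in B$ a centre of $\nu$ in $B$ if $k_\nu(\vartheta)\le k_B+1$, and take such a point as the base point. Then, for $\theta,\vartheta^h\in B$,*
$$e^{-k_\nu(\theta)}\le2A_K(\vartheta,\theta),\qquad g_K(h)\le2e^{-k_B/2}\rho(\vartheta^h)\psi(h).$$
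*In particular, $G_K(\nu)q_\nu(B)\le C\sup_Bb_K$.*

*Proof.* Jensen's inequality under $\nu$ gives
$$k_\nu(\theta)+k_\nu(\vartheta)\ge-2\log A_K(\vartheta,\theta). \tag{6.5}$$
The left side is at most $2k_\nu(\theta)+1$, which proves the first bound. Take its geometric mean with $e^{-k_\nu(\theta)}\le e^{-k_B}$ and use (6.4) to obtain the second. Integration gives the last. ∎

**Lemma 6.2.** *In the situation of (A3), the law of $(x,S_K(x))$ under $P^K_{\theta_K^h}$ converges weakly to $P_\theta(dx)\,\mathcal N(\Gamma_\theta(x)h,\Gamma_\theta(x))$.*

*Proof.* We follow the argument of Le Cam's third lemma. Under $P^K_{\theta_K}$ the pairs $(x,S_K)$ are tight. Let $(x,S)$ be a subsequential limit. Since $e^{\Lambda_K(h)}$ is bounded in $L^2$, every bounded continuous $f$ satisfies
$$\mathbb E\big[f(x,S_K)e^{\Lambda_K(h)}\big]\to\mathbb E\big[f(x,S)e^{h\cdot S-h^T\Gamma_\theta(x)h/2}\big]. \tag{6.6}$$
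If $f$ depends only on $x$, the left side tends to $P_\theta(f)$ by (A1). Hence $\mathbb E[e^{h\cdot S}\mid x]=e^{h^T\Gamma_\theta(x)h/2}$ almost surely, simultaneously for all rational $h$. So $S$ is conditionally $\mathcal N(0,\Gamma_\theta(x))$. The limit is therefore unique, and (6.6) gives the claim. ∎

Put $F_0(\nu,\theta)=D(\nu\|P_\theta)+\nu(\Phi)+\frac12\log\det\nu(\Gamma_\theta)$.

**Lemma 6.3.** *For $\theta\in\Theta_+$ and $\nu\in\mathcal A$,*
$$\liminf_KG_K^*/b_K(\theta)\ge(2\pi)^{p/2}\rho(\theta)e^{-F_0(\nu,\theta)} .$$
*In particular, the left side is positive.*

*Proof.* Weak limits of product measures are product measures, so $P_\theta\in\mathcal A$. Assume $F_0(\nu,\theta)<\infty$, and write $d\nu/dP_\theta=f=\prod_jf_j(x_j)$. We make two approximations, each changing $F_0$ by an arbitrarily small amount.

First, condition each factor of $\nu$ on a large compact set $C_j$ on which $f_j$ is bounded. As these sets increase to full measure, $F_0$ converges by dominated convergence.

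Second, by (A1) and compactness there are neighbourhoods $U_j$ of $C_j$ such that $\Phi$ and all $\Phi_K$ with $K$ large are uniformly bounded on $\prod_jU_j$. Approximate $f_j$ almost everywhere by uniformly bounded, nonnegative continuous functions vanishing outside $U_j$, and normalize. Again $F_0$ converges.

We may thus assume that $f$ is bounded and continuous and that $f\Phi_K$ is uniformly bounded. Let $\nu_K=fP^K_\theta/P^K_\theta(f)\in\mathcal A$. By (A1), $D(\nu_K\|P^K_\theta)\to D(\nu\|P_\theta)$ and $\nu_K(\Phi_K)\to\nu(\Phi)$. Lemma 6.2 and the $L^2$ bound on $S_K$ give $\nu_K(S_K)\to0$. Hence, by (A3),
$$k_{\nu_K}(\theta^h)=D(\nu_K\|P^K_\theta)-\nu_K(\Lambda_K(h))\to D(\nu\|P_\theta)+\tfrac12h^T\nu(\Gamma_\theta)h .$$
Now apply Fatou's lemma in (6.3) with $\vartheta=\theta$. For positivity, let $\nu$ be $P_\theta$ conditioned on a product of compact sets. ∎

### Proof of Theorem 2.2

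By Lemma 6.3,
$$\liminf_KG_K^*/\bar b_K\ge(2\pi)^{p/2}e^{-\inf F}>0. \tag{6.7}$$

*Step 1: compactness.* Take any subsequence of a minimizing sequence. Let $\theta_K$ be a centre of $\nu_K$ in $\Theta$, and define $g_K$ with this base point. Since $b_K/\bar b_K$ is bounded, (6.2), (6.3) and (6.7) give $\liminf\int g_K>0$.

By Lemma 6.1, $k_{\nu_K}(\theta_K)$ is then bounded. No subsequence of $\theta_K$ can tend to infinity or to a zero of $\rho$, because dominated convergence would give $\int g_K\to0$ along it. We may therefore assume that $\theta_K\to\theta_*\in\Theta_+$. Write $\Gamma=\Gamma_{\theta_*}$.

The laws of $(x,S_K)$ under $\nu_K$ have bounded divergence from their laws under $P^K_{\theta_K}$, so they are tight. Pass to a limit $\tilde\nu$. Its first marginal $\nu_*$ belongs to $\mathcal A$.

*Step 2: a pointwise bound.* Lower semicontinuity and Lemma 6.2 give, for every $h$,
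$$\liminf_Kk_{\nu_K}(\theta_K^h)\ge D(\nu_*\|P_{\theta_*})+\int D\big(\tilde\nu(\cdot\mid x)\,\big\|\,\mathcal N(\Gamma(x)h,\Gamma(x))\big)\,\nu_*(dx).$$
The left side is finite for $h=0$, so $\tilde\nu(\cdot\mid x)$ has a mean $m(x)$ for almost every $x$. By the Gibbs principle with a linear function, the integral is at least
$$\tfrac12\int|\Gamma^{-1/2}(m-\Gamma h)|^2\,d\nu_* .$$
The case $h=0$ shows that $m\in L^2(\nu_*)$. This expression is thus a nonnegative quadratic polynomial in $h$ with Hessian $\nu_*(\Gamma)$. Let $h_*$ be its minimizer.

By (A1), Skorokhod's representation and Fatou's lemma, we also have $\liminf\nu_K(\Phi_K)\ge\nu_*(\Phi)$. Consequently $\limsup g_K\le g$ pointwise, where
$$g(h)=\rho(\theta_*)\exp\Big(-D(\nu_*\|P_{\theta_*})-\nu_*(\Phi)-\tfrac12(h-h_*)^T\nu_*(\Gamma)(h-h_*)\Big).$$

*Step 3: matching the bounds.* Since $g_K\le C\psi$, the reverse Fatou lemma gives
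$$\limsup_KG_K^*/\bar b_K\le b(\theta_*)\int g=(2\pi)^{p/2}e^{-F(\nu_*,\theta_*)} .$$
Comparison with (6.7) shows that $(\nu_*,\theta_*)$ minimizes $F$ and that $\int g_K\to\int g$. The subsequence was arbitrary, so (i) follows from (6.1).

By dominated convergence $(g_K-g)^+\to0$ in $L^1$. Together with convergence of the integrals, this gives $g_K\to g$ in $L^1$. Since $g_K/\int g_K$ is the density of $h$ under $q_{\nu_K}$, (ii) follows from (6.2).

In case (iii), $F=D(\nu\|\mu_\theta)-\log(\rho bZ)(\theta)$, which identifies the minimizers. Pass to a subsequence along which $g_K\to g$ almost everywhere. Since $Z_K(\theta_K^h)\to Z(\theta_*)$, we obtain for almost every $h$
$$D(\nu_K\|\mu^K_{\theta_K^h})=k_{\nu_K}(\theta_K^h)+\nu_K(\Phi_K)+\log Z_K(\theta_K^h)\to\tfrac12|h-h_*|^2 .$$
A diagonal choice of $h\to h_*$ gives $\theta_K'$. ∎

### Proof of Theorem 2.3

Lemma 6.3 and (6.2) give $G_K(\nu_K)\ge c\,b_K(\theta_0)$. Lemma 6.1 then gives $q_{\nu_K}(B)\le C\sup_Bb_K/b_K(\theta_0)$, a bound that is trivial when $k_B=\infty$. Apply (6.2) once more. ∎

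### Proof of Corollary 2.4

The first assertion is immediate. For the second, let $\mathcal Z\subset C(\Theta)$ be the convex set of functions $\theta\mapsto P_\theta(f)$, where $f:\mathcal H\to[0,1]$ is continuous.

We claim that the closure of $\mathcal Z$ contains every continuous $g:\Theta\to[0,1]$. Let $\sigma$ be a finite signed measure on $\Theta$ with positive set $B$, and put $m=\int P_\theta\,\sigma(d\theta)$. Then
$$\sup_{z\in\mathcal Z}\sigma(z)=m^+(\mathcal H)\ge m(\hat\theta\in B)=\sigma(B)\ge\sigma(g).$$
The claim follows from the Hahn–Banach theorem.

Extend $w=\rho b$ and $w'=\rho b'$ by zero. Both are continuous on $\Theta$. If $b/b'$ is not constant, choose $\theta_1,\theta_2\in\Theta_+$ and $g_1,g_2\in(0,1]$ with
$$w(\theta_1)/w(\theta_2)>g_2/g_1>w'(\theta_1)/w'(\theta_2).$$
Let $g$ consist of two bumps with peaks $g_i$ at $\theta_i$, supported in small disjoint balls $U_i$. Then
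$$\sup_{\Theta\setminus U_1}wg<\max wg,\qquad\sup_{\Theta\setminus U_2}w'g<\max w'g .$$
These inequalities persist under small uniform perturbations of $g$. They therefore hold with $Z$ in place of $g$ if $e^{-\Phi}=(1-\eta)f+\eta$, for a suitable $f$ and a small $\eta>0$. The maximizers of $wZ$ then lie in $U_1$, and those of $w'Z$ lie in $U_2$. ∎

### Proof of Theorem 2.5

We use the weighted Pinsker inequality of Bolley and Villani [2, Theorem 2.1]. For probability measures $q,q'$ and measurable $\varphi\ge0$, it states that
$$\int\varphi\,d|q'-q|\le\sqrt2\,\big(1+\log q(e^{\varphi^2})\big)^{1/2}D(q'\|q)^{1/2}. \tag{6.8}$$

We have $k_{\nu_0}(\theta_0^h)\le C+C\,\mathbb E|\Lambda_K(h)|$, which is bounded for each $h$. Fatou's lemma in (6.3) gives $G_K(\nu_0)\ge c\,b_K(\theta_0)$. By (6.1) and the definition of the iteration,
$$D(q_n\|q_{n+1})\le\log G_K(\nu_{n+1})-\log G_K(\nu_n).$$
Thus $G_K(\nu_n)$ is nondecreasing. Since $G_K^*\le C\sup b_K$ by Lemma 6.1, we obtain
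$$\sum_nD(q_n\|q_{n+1})\le C\Delta_K. \tag{6.9}$$

For $n\ge1$ let $\theta_n$ be a centre of $\nu_n$ in $\Theta$. Then $e^{-k_{\nu_n}}\le CA_K(\theta_n,\cdot)$. This also holds for $n=0$, by (6.5). The bound on $A_K$ and (6.4) now give
$$\int e^{r_K|\theta-\theta_n|_\wedge^2/2}\,dq_n\le\frac C{G_K(\nu_n)}\int A_K(\theta_n,\theta)^{1/2}a_K\rho\,d\theta\le Ce^{\Delta_K}.$$
By Jensen's inequality, $\varphi_n=c\,(r_K/\Delta_K)^{1/2}|\theta-\theta_n|_\wedge$ satisfies $q_n(e^{\varphi_n^2})\le e$ for a small $c$.

Let $d_n=\int|\theta-\theta_0|_\wedge\,dq_n$. Then $d_0\le C(\Delta_K/r_K)^{1/2}$. The function $|\theta-\theta_0|_\wedge$ differs from a constant by at most $|\theta-\theta_{n+1}|_\wedge$, so (6.8) yields
$$|d_{n+1}-d_n|\le C(\Delta_K/r_K)^{1/2}D(q_n\|q_{n+1})^{1/2}.$$
Sum over $n$, and use the Cauchy–Schwarz inequality and (6.9). ∎

### Proof of Proposition 3.1

*Nearby points.* Let $\theta,\theta+v\in\Theta$ with $L|v|\le c_0$, where $c_0$ is a small absolute constant. Put $\theta_t=\theta+tv$ for $t\in[0,1]$. By (G1), $Q(\theta_t)$ lies between $e^{-L|v|}Q(\theta)$ and $e^{L|v|}Q(\theta)$. Moreover,
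$$\Big|\frac d{dt}|w|^2_{\theta_t}\Big|=\big|\operatorname{tr}(B_wB_{wv})-\operatorname{tr}(B_vB_w^2)\big|\le4L|v|\,|w|^2_{\theta_t}.$$
Therefore
$$e^{-4L|v|}I_K(\theta)\le I_K(\theta_t)\le e^{4L|v|}I_K(\theta). \tag{6.10}$$

Let $E=Q(\theta)^{-1/2}Q(\theta+v)Q(\theta)^{-1/2}-\mathrm{Id}$, with eigenvalues $\varepsilon_j$. Taylor's formula gives
$$\|E\|_{\rm op}\le2L|v|,\qquad\|E-B_v\|_F\le CL|v|\,|v|_\theta. \tag{6.11}$$
It follows that
$$-\log A_K(\theta,\theta+v)=\tfrac12\sum_j\log\cosh\big(\tfrac12\log(1+\varepsilon_j)\big)\asymp\|E\|_F^2\asymp|v|_\theta^2 .$$
With (G2), this gives $I_K\ge c\,r_K\mathrm{Id}$ in the interior of $\Theta$, and by continuity on all of $\Theta$.

Write $v=I_K(\theta)^{-1/2}h$, so that $|v|_\theta=|h|$. We have proved the bounds in (A2) and (2.2) when $L|v|\le c_0$. For fixed $h$ we have $L|v|\to0$, so (6.10) also gives the limit in (2.2).

*Distant points.* Suppose $L|v|>c_0$. Since $c\,r_K\mathrm{Id}\le I_K\le KL^2\mathrm{Id}$ and $\Theta$ is bounded, $K^{\epsilon/4}\le|h|\le K$ for large $K$. Hence
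$$-\log A_K\ge c_0^2r_K/L^2\ge|h|^{\epsilon/2},\qquad a_K(\theta^h)/a_K(\theta)\le K^p\le|h|^{4p/\epsilon}.$$

*The expansion.* With $\xi=Q(\theta)^{1/2}z$ standard normal,
$$\Lambda_K(h)=\tfrac12\log\det(\mathrm{Id}+E)-\tfrac12\xi^TE\xi=\tfrac12(\operatorname{tr}E-\xi^TE\xi)-\tfrac14\|E\|_F^2+O(\|E\|_{\rm op}\|E\|_F^2).$$
Define $S_K$ by $h\cdot S_K=\frac12(\operatorname{tr}B_v-\xi^TB_v\xi)$. This has mean zero and variance $|h|^2$. By (6.11), $\Lambda_K(h)-h\cdot S_K+\frac12|h|^2\to0$ in $L^2$, uniformly in $\theta$. Finally,
$$\mathbb Ee^{2\Lambda_K(h)}=\det(\mathrm{Id}+E)\det(\mathrm{Id}+2E)^{-1/2}\le e^{C|h|^2}.\qquad∎$$

### Proof of Proposition 3.3

In (a), condition (A1) follows by using the same $\xi_j$ at all levels. In (b), it is the convergence of the Euler scheme for bounded Lipschitz coefficients.

In (a) put $y_j=t_j\cdot I_K^{-1/2}h$. In (b) put $\omega=2$ and $y_j=\ell(u_{(j-1)/K},\theta^h)-\ell(u_{(j-1)/K},\theta)$. In both cases $y_j$ is determined by $\xi_1,\dots,\xi_{j-1}$. The variables $\gamma_j=|\xi_j|^\omega/\omega$ are independent and Gamma distributed, with mean and variance $1/\omega$. The log-likelihood ratio is the sum over $j\le K$ of
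$$\Lambda_j=(e^{y_j}-1)(\omega^{-1}-\gamma_j)-\omega^{-1}(e^{y_j}-1-y_j).$$
Conditionally on the past,
$$\mathbb Ee^{\Lambda_j/2}=\cosh(y_j/2)^{-1/\omega},\qquad\mathbb Ee^{2\Lambda_j}=\Big(\frac{e^{2y_j}}{2e^{y_j}-1}\Big)^{1/\omega}\le e^{Cy_j^2},$$
the second relation holding for small $y_j$.

In (a), $\sum y_j^2=\omega|h|^2$. In (b), $c|h|\le\sqrt K|y_j|\le C|h|$. The function $t\mapsto\log\cosh\sqrt t$ is concave and vanishes at zero, so it is subadditive. Successive conditioning therefore gives $A_K(\theta,\theta^h)\le\cosh(c|h|)^{-1/\omega}$, which proves (A2).

For fixed $h$ we have $\max|y_j|\to0$, so successive conditioning also bounds $\mathbb Ee^{2\Lambda_K(h)}$. The first terms of the $\Lambda_j$ are martingale differences. Replacing $e^{y_j}-1$ by its linear part in $h$ defines $h\cdot S_K$, which is bounded in $L^2$, and the error tends to zero in $L^2$.

The second terms sum to $-\sum y_j^2/(2\omega)+o(1)$. In (a) this is $-|h|^2/2+o(1)$. In (b) it is a Riemann sum for $-h^2\Gamma_\theta(u)/2$, whose error tends to zero in $L^1$ by boundedness and tightness of the paths. ∎

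### Proofs of Theorem 4.1 and Proposition 4.2

In Theorem 4.1 the variances are dominated by the summable family $(l^2+k^{2\theta_-})^{-1}$. This gives (A1), with a limit independent of $\gamma$. We have
$$Q'_{kl}/Q_{kl}=\frac{2\log k}{1+l^2k^{-2\theta}},\qquad Q''_{kl}=2\log k\;Q'_{kl},$$
so (G1) holds with $L=3\log N$. The modes with $l=1$ and $k\ge2$ have $Q'/Q\ge\log2$, which gives (G2) with $r_K=cN$. Uniformly on $\Theta$,
$$I_K(\theta)=2\sum_{k\le N}\log^2k\sum_{l\le N^\gamma}(1+l^2k^{-2\theta})^{-2}\asymp N^{1+\min(\theta,\gamma)}\log^2N,$$
because the inner sum is comparable to $\min(k^\theta,N^\gamma)$.

Let $\gamma\le\theta_-$. Then $I_K/(2K\log^2N)$ is bounded below. It tends to $1$ locally uniformly for $\theta>\theta_-$, because for each $\eta>0$ we have $lk^{-\theta}\to0$ uniformly over $k\ge\eta N$. Theorem 2.2 applies with $b=1$ and gives (i).

Let $\gamma>\theta_-$. For $\theta_-<\theta_0<\theta_1<\min(\gamma,\theta_+)$, Theorem 2.3 gives
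$$q_K([\theta_1,\theta_+])\le CN^{-(\theta_1-\theta_0)/2}+o(1)\to0 .$$
Hence $q_K\rightharpoonup\delta_{\theta_-}$. Let $P'_K$ be the centred Gaussian measure with precision $\int Q\,dq_K$, and let $\nu'_K\propto e^{-\Phi}P'_K$. As a function of $\nu$, $J_K(\nu,q_K)$ equals $D(\nu\|\nu'_K)$ plus a constant, so $D(\nu_K\|\nu_K')\to0$. The variances of $P'_K$ converge to those of $P_{\theta_-}$ and are dominated by them. Thus $P'_K\rightharpoonup P_{\theta_-}$ and $\nu_K\rightharpoonup\mu_{\theta_-}$. ∎

In Proposition 4.2, (A1) follows in the same way. We have $Q'/Q=2l^2/(k^2+\theta l^2)$ and $Q''/Q=\frac12(Q'/Q)^2$. So (G1) holds with a constant $L$, and the modes with $l\ge\varsigma N/2$ give (G2) with $r_K=cK$. Riemann sums show that, uniformly on $\Theta$,
$$\frac{I_K(\theta)}K\to\frac{2j(\theta\varsigma^2)}{\theta^2},\qquad j(t)=\int_0^1\!\!\int_0^1\Big(1+\frac{x^2}{ty^2}\Big)^{-2}dx\,dy .$$
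Here $j(t)\to1$ as $t\to\infty$, and $j(t)\sim\pi\sqrt t/8$ as $t\to0$. After normalization, $b(\theta)$ tends to $\theta$ as $\varsigma\to\infty$ and to $\theta^{3/4}$ as $\varsigma\to0$. So two values of $\varsigma$ give functions $b$ that are not proportional.

Under $P_\theta$ the variables $k^4u_{kk}^2$ are independent and identically distributed with mean $(1+\theta)^{-2}$. The law of large numbers provides $\hat\theta$, and Corollary 2.4 applies. ∎

### Proof of Theorem 4.3

We need an elementary trace inequality of Berezin–Lieb type, for which no novelty is claimed.

**Lemma 6.4.** *Let $X>0$ and $Y\ge0$ be Hermitian matrices with eigenvalues $x_k,y_i$ and orthonormal eigenbases $\phi_k,e_i$. Put $U_{ki}=\langle\phi_k,e_i\rangle$. Then*
$$\log\det(X+Y)\ge\sum_{k,i}|U_{ki}|^2\log(x_k+y_i).$$

*Proof.* For $t\ge0$ let $R=(X+Y+t)^{-1}$ and $R_{ki}=\langle\phi_k,Re_i\rangle$. Since $R=2R-R(X+Y+t)R$,
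$$\operatorname{tr}R=\sum_{k,i}\Big(2\operatorname{Re}(\overline{U_{ki}}R_{ki})-(x_k+y_i+t)|R_{ki}|^2\Big)\le\sum_{k,i}\frac{|U_{ki}|^2}{x_k+y_i+t}.$$
Integrate, using $\log x=\int_0^\infty\big((1+t)^{-1}-(x+t)^{-1}\big)dt$. ∎

*Step 1: consistency.* Suppose that step functions $f^K$ are uniformly bounded below and converge in measure to $f$. Multiplication by $e^{-f^K/2}$ followed by cell averaging converges strongly to multiplication by $e^{-f/2}$. After composition with $T^*$, the convergence holds in the Hilbert–Schmidt norm. Hence
$$P^K_{f^K}\rightharpoonup P_f,\qquad Z_K(f^K)\to Z(f)>0. \tag{6.12}$$
The same argument shows that $Z$ is continuous on $C(\mathbb T^d)$.

The partial Fourier sums of the hyperprior converge uniformly almost surely. With (6.12), this proves the stated convergence of $\mu_K$, and it shows that the normalizing constants satisfy $\log\bar Z_K=O(1)$.

*Step 2: eliminating $\nu$.* Suppose $D(\nu\otimes q\|\mu_K)<\infty$, and put $f_i=\log q(e^{\ell(\theta_i)})$. These numbers are finite, because $z$ has a density under $\nu$ and so $\nu(z_i^2)>0$. Put
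$$m_i=\ell^{-1}(f_i),\qquad\varphi(y)=\tfrac12(e^y-1-y),\qquad V(\theta)=\sum_i\varphi\big(\ell(\theta_i)-\ell(m_i)\big).$$
Comparing the Gaussian densities of $z$ gives
$$D(\nu\otimes q\|\mu_K)=\log\bar Z_K+R_K(q)+D\big(\nu\,\|\,e^{-\Phi}P^K_f/Z_K(f)\big), \tag{6.13}$$
where
$$R_K(q)=D(q\|\Pi_K)+q(V)-\log Z_K(f),\qquad q(V)=\tfrac12\sum_i\big(f_i-q(\ell(\theta_i))\big).$$
The three terms of $R_K$ are nonnegative. Note also that $f_i$ minimizes $t\mapsto q(\varphi(\ell(\theta_i)-t))$.

Under $\Pi_K$, the covariance matrix $\Sigma$ of $(\theta_i)$ has eigenvalues $K\lambda_k$, and its eigenvectors form the discrete Fourier basis. Define
$$\mathcal E_K(\kappa)=\tfrac12\sum_{|k|_\infty<N/2}\log(1+\kappa K\lambda_k).$$
Rescale $k$ by $(\kappa K)^{1/(2s)}=o(N)$. Dominated convergence gives
$$K^{-\beta}\mathcal E_K(\kappa)\to C_{d,s}\,\kappa^\beta. \tag{6.14}$$
By monotonicity in $\kappa$, this holds uniformly on bounded subsets of $[0,\infty)$.

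*Step 3: upper bound.* Fix $t\in\mathbb R$ and put $\kappa=\ell'(t)^2/2$. Let $q^0\propto e^{-\kappa\sum\theta_i^2/2}\,\Pi_K$. This is a centred Gaussian measure with a common variance $v$ at all sites, and
$$D(q^0\|\Pi_K)+\kappa Kv/2=\mathcal E_K(\kappa).$$
In particular, $v\to0$. Let $q$ be $q^0$ shifted by the constant $t$. The shift adds $t^2/2$ to the divergence.

Since $\varphi(y)\sim y^2/4$ at zero and $\ell'$ is bounded, dominated convergence gives
$$q\big(\varphi(\ell(\theta_i)-\ell(t))\big)=(\kappa/2+o(1))v .$$
The $f_i$ are equal and tend to $\ell(t)$, so $\log Z_K(f)=O(1)$. Hence $R_K(q)\le(1+o(1))\mathcal E_K(\kappa)$. Taking the infimum over $t$ gives
$$\limsup_KK^{-\beta}\inf R_K\le C_{d,s}(\ell_*^2/2)^\beta. \tag{6.15}$$

*Step 4: lower bound.* We claim that, uniformly over all $(m_i)\in\mathbb R^K$,
$$-\log\Pi_K(e^{-V})\ge C_{d,s}K^\beta\Big(\frac1K\sum_i\big(\ell'(m_i)^2/2\big)^\beta-o(1)\Big). \tag{6.16}$$
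By the Gibbs principle, the right side is then also a lower bound for $R_K(q)$.

Fix $\epsilon\in(0,1)$. Put $S=\{i:\ell'(m_i)\ge\epsilon\}$ and $\kappa_i=(1-\epsilon)\ell'(m_i)^2/2$. Since $\ell'$ is bounded and uniformly continuous and $\ell$ is increasing, there is $\eta=\eta(\epsilon)>0$ such that
$$V(\theta)\ge\tfrac12\sum_{i\in S}\kappa_i\min\{(\theta_i-m_i)^2,\eta^2\}. \tag{6.17}$$
We show that the truncation at $\eta$ can be removed after discarding $o(K)$ sites.

The condition on $s$ allows us to choose $0<a<\min(1,s-d/2)$ and $\beta'>\beta$ with $\beta'(1+d/(2a))<1$. Let
$$\mathcal G=\{\theta:\|\theta\|_{C^a}\le K^{\beta'/2},\ V(\theta)\le K^{\beta'}\}.$$
The untruncated field lies in $C^a$ almost surely. Fernique's theorem and Anderson's inequality give $\Pi_K(\|\theta\|_{C^a}>t)\le Ce^{-ct^2}$, uniformly in $K$. So the complement of $\mathcal G$ contributes at most $Ce^{-cK^{\beta'}}$ to $\Pi_K(e^{-V})$. If $\mathcal G$ is empty, this already proves the claim.

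Otherwise fix $\theta^\circ\in\mathcal G$. By (6.17), each $\theta\in\mathcal G$ has $|\theta_i-m_i|>\eta/4$ at no more than $n_K=C_\epsilon K^{\beta'}$ sites of $S$. Partition the torus into $O(K^{d\beta'/(2a)})$ boxes, on each of which every member of $\mathcal G$ oscillates by at most $\eta/8$.

Delete from $S$ the sites with $|\theta^\circ_i-m_i|>\eta/4$. Then delete all sites in boxes that contain at most $n_K$ remaining sites. The resulting set $S'$ satisfies
$$|S\setminus S'|\le C_\epsilon K^{\beta'(1+d/(2a))}=o(K).$$
If $\theta\in\mathcal G$ and $i\in S'$, some $j\in S'$ in the same box has $|\theta_j-m_j|\le\eta/4$. Therefore
$$|\theta_i-m_i|\le|\theta_i-\theta_j|+|\theta_j-m_j|+|m_j-\theta_j^\circ|+|\theta_j^\circ-\theta_i^\circ|+|\theta_i^\circ-m_i|\le\eta .$$

Thus $V\ge\frac12\sum_{i\in S'}\kappa_i(\theta_i-m_i)^2$ on $\mathcal G$. Put $Y=\operatorname{diag}(\kappa_i1_{i\in S'})$. The corresponding Gaussian integral is largest when all $m_i$ vanish, so
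$$\Pi_K(e^{-V})\le Ce^{-cK^{\beta'}}+\det(\mathrm{Id}+\Sigma Y)^{-1/2}.$$
Apply Lemma 6.4 with $X=\Sigma^{-1}$, for which $|U_{ki}|^2=1/K$. This gives
$$\tfrac12\log\det(\mathrm{Id}+\Sigma Y)\ge\frac1K\sum_{i\in S'}\mathcal E_K(\kappa_i).$$
Use (6.14) and $\beta'>\beta$, and then let $\epsilon\to0$. The sites outside $S$ contribute at most $\epsilon^{2\beta}$ to the average in (6.16), so the claim follows. Together with (6.13) and (6.15), it proves (i).

*Step 5: proof of (ii).* By (6.15) and (6.16), the average of $\ell'(m_i)^{2\beta}$ tends to its smallest possible value $\ell_*^{2\beta}$. Since $\ell'$ is bounded, the average of $\ell'(m_i)$ tends to $\ell_*$.

We also have $q_K(V)\le R_K(q_K)=o(K)$. So for each $\epsilon>0$, the expected fraction of sites with $|\ell(\theta_i)-\ell(m_i)|>\epsilon$ tends to zero.

It remains to check that $\ell'\circ\ell^{-1}$ is uniformly continuous. Choose $\eta$ so that $\ell'$ varies by at most $\epsilon/2$ over distances at most $\eta$. If $|\ell'(t)-\ell'(t')|>\epsilon$, then $|t-t'|>\eta$, and $\ell'\ge\epsilon/2$ within distance $\eta$ of one of the two points. Hence $|\ell(t)-\ell(t')|\ge\epsilon\eta/2$. This proves (ii).

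*Step 6: proof of (iii).* Write $\theta=m+\zeta$, where $m$ now denotes the mean of $q$. Put $\chi_i=\log\mathbb Ee^{\zeta_i}\ge0$. Since $\ell(t)=t$ and $\zeta$ is centred,
$$R_K(q)=\tfrac12\|m\|_s^2-\log Z_K(m+\chi)+W_K(\zeta),\qquad W_K(\zeta)=D(\operatorname{law}\zeta\,\|\,\Pi_K)+\tfrac12\sum_i\chi_i .$$
Here $m+\chi$ is the step function with the corresponding grid values. The mean and the law of $\zeta$ can be chosen separately. Step 3 with $t=0$ gives $W_K^*:=\inf W_K=O(K^\beta)$. Whenever $W_K(\zeta)=O(K^\beta)$, we have $\chi\to0$ in $L^1$.

Test with a fixed trigonometric polynomial $m'$ and a nearly optimal $\zeta$. By (6.12), the given sequence satisfies
$$\tfrac12\|m_K\|_s^2-\log Z_K(m_K+\chi^K)+\big(W_K(\zeta_K)-W_K^*\big)\le\tfrac12\|m'\|_s^2-\log Z(m')+o(1).$$
The three terms on the left are nonnegative. So $\chi^K\to0$ in $L^1$, and $m_K$ is bounded in $H^s$, hence precompact in $C(\mathbb T^d)$.

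For a limit point $m$, lower semicontinuity of the norm and (6.12) give
$$\tfrac12\|m\|_s^2-\log Z(m)\le\tfrac12\|m'\|_s^2-\log Z(m').$$
By density this holds for all $m'\in H^s$. Finally, the last term of (6.13) tends to zero, and (6.12) gives the limit of $\nu_K$. ∎
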